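\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{procedure}{Procedure}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Optimal transient cost of piecewise deterministic\\ Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A velocity jump sampler started in the tail of a concentrated log-concave target acts as a line-search optimiser whose changes of direction must keep the target invariant. We determine what this constraint costs. For targets proportional to $\exp(-U/\eps)$ on $\R^N$, we count the events needed, as $\eps\to0$, to reach the typical set $\{U-\min U=O(\eps)\}$. The Forward Event-Chain Sampler needs order $\log(1/\eps)$ events.

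We find the optimal count in two models. Among exact samplers designed with full knowledge of the target, and from a diffuse start, it is precisely $\lfloor N/2\rfloor$. Among samplers that see a $C^3$ potential only along their path, it is $\log_2\log(1/\eps)+O(1)$. The second bound is attained by changing only the bounce kernel of the Forward Event-Chain Sampler, and the resulting chain mixes in total variation after $O(\log\log(1/\eps))$ events. We also give an exact sampler whose bounces use only the current gradient and reduce to the Fletcher--Reeves conjugate gradient method as $\eps\to0$. It needs $O(\log\log(1/\eps))$ events in general and at most $3N+2$ on every Gaussian target.
\end{abstract}

\section{Introduction}

Samplers based on Piecewise Deterministic Markov Processes (PDMPs) include the Bouncy Particle Sampler \cite{BVD}, the Zig-Zag Sampler \cite{BFR}, the Forward Event-Chain Sampler \cite{MDS,Vanetti} and the Coordinate Sampler \cite{WR}. All four move along straight lines and change velocity at random events, and the number of events is the usual proxy for their cost.

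Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR} compared them in the transient regime, for targets $\Pi^\eps\propto\exp(-U/\eps)$ with $U$ convex, fixed dimension and $\eps\to0$. For the descent to a fixed sublevel set of $U$ they obtain a cost of order $\eps^{-1/2}$ for the first two samplers, improved to $\eps^{-1/4}$ for the Bouncy Particle Sampler by tuning, and a bounded cost for the last two. A bounded cost appears to leave nothing to improve. However, $\Pi^\eps$ lives where $U-\min U$ is of order $\eps$, and the Forward Event-Chain Sampler needs order $\log(1/\eps)$ events to get there. We ask how small this number can be made \emph{over all} samplers of this kind.

Earlier work on the transient regime analyses given algorithms. This is so for the scaling and fluid limits of Metropolis chains \cite{CRR,Fort}, for \cite{ABKR}, and for the recent cold-start bounds of Lu and Luo \cite{LL1,LL2}. Chevallier \cite{Chevallier} gives a complexity lower bound of order $\sqrt N$ for PDMP samplers as the dimension grows. High-dimensional limits of the Forward Event-Chain Sampler are studied in \cite{SK}, and \cite{Survey} surveys scaling results. We know of no earlier result on the optimal dependence on $\eps$.

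Our findings are as follows.
\begin{itemize}
\item[(i)] Invariance alone limits how well a sampler can aim. After $k$ events, the best distance to the mode that an exact sampler can achieve from a diffuse start is of order $\eps^{k/(N-1)}$, even if it is told where the mode is. Reaching the typical set therefore takes exactly $\lfloor N/2\rfloor$ events.
\item[(ii)] If the sampler has to learn $U$ along its path, the optimal count is $\log_2\log(1/\eps)+O(1)$. The lower bound does not use invariance, and the upper bound is attained by an exact sampler with Gaussian velocities, the usual event rate and no additional variables. In this model invariance costs only an additive constant.
\item[(iii)] The event chain of this sampler mixes in $O(\log\log(1/\eps))$ steps.
\item[(iv)] A small deterministic correction to the Bouncy Particle reflection turns it, at low speeds, into a conjugate gradient step. This gives an exact sampler that uses no Hessian and has optimal order in $\eps$. On Gaussian targets it is within an absolute constant factor of the bound in (i).
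\end{itemize}

The constructions exploit the cause of the \emph{snapping} found in \cite{ABKR}: in the tail, a sampler arrives at its events almost tangentially to a level set. Such an arrival is very unlikely at equilibrium. An exact kernel may therefore answer it with an equally unlikely departure, such as a precisely aimed one. It may also answer with an unusually low speed, and use that at a later event. Item (i) says that this exchange cannot be improved, in loose analogy with Landauer's principle \cite{Landauer}.

Several ingredients are borrowed. The freedom to use any flux-preserving kernel is from \cite{MDS,Vanetti,FBPR}. Shifting a quantile modulo one is a known device in Monte Carlo \cite{ST,ME}. The lower bound in (ii) adapts the hidden-perturbation arguments of oracle complexity \cite{NY,ASS} to an oracle that reveals whole lines. Lemma~\ref{lem:cg} is a perturbed form of the $N$-step quadratic convergence of restarted conjugate gradients \cite{Cohen}. Conjugate gradients have been used in other kinds of samplers \cite{LLW,PF}.

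Section~\ref{sec:pdmp} describes the class of samplers. Section~\ref{sec:informed} treats samplers that know the target, Section~\ref{sec:local} treats those that do not, and Section~\ref{sec:disc} discusses the scope of the results. The two general lower bounds are proved in Appendix~\ref{app:lower}, and the results on particular samplers in Appendix~\ref{app:upper}.

\subsection{Problem setup}

Let $N\ge2$ be fixed and let $\Pi^\eps(\dif x)\propto\exp(-U(x)/\eps)\,\dif x$.

\begin{assumption}\label{ass}
$U\in C^3(\R^N)$ has bounded third derivatives, and $\underline\kappa I\le\nabla^2U\le\overline\kappa I$ for constants $0<\underline\kappa\le\overline\kappa$.
\end{assumption}

This is assumed throughout. Let $x^*$ be the minimiser, normalise $U(x^*)=0$, and write
\[
\kappa=\overline\kappa/\underline\kappa,\qquad g=\eps^{-1}\nabla U,\qquad n=g/|g|,\qquad n^\perp=I-nn^\top,\qquad \Lambda=\log(1/\eps).
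\]
Let $L_\gamma=\{U\le\gamma\}$. By Laplace's method, $\Pi^\eps(L_{R\eps})\to\P(\chi^2_N\le 2R)$. We denote by $n^\eps(R)$ the number of events that occur before the path first enters $L_{R\eps}$. A sampler \emph{reaches the typical set within $k_\eps$ events} if
\[
\lim_{R\to\infty}\ \liminf_{\eps\to0}\ \P\bigl(n^\eps(R)\le k_\eps\bigr)=1 .
\]
Positive constants $c,C$ may depend on $N$, $U$ and the initial state, but never on $\eps$.

\section{Velocity jump samplers}\label{sec:pdmp}

\subsection{Generators and the balance condition}

Let $(Z,\psi)$ be a standard probability space and let $v:Z\to\R^N$ be integrable and almost everywhere non-zero. These objects do not depend on $\eps$. The variable $z\in Z$ holds the velocity $v=v(z)$ and any memory the algorithm keeps. A \emph{sampler} is a PDMP with generator
\[
\mathcal Lf(x,z)=v(z)^\top\nabla_xf(x,z)+\lambda(x,z)\int\bigl(f(x,z')-f(x,z)\bigr)Q_x(z,\dif z'),
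\]
where $\lambda(\cdot,z)$ is locally bounded. The straight pieces of its path are called \emph{flights}. The sampler is \emph{exact} if $\lambda\ge(v^\top g)_+$ and, for every $x$,
\begin{equation}\label{eq:balance}
\int_Z\psi(\dif z)\,\lambda(x,z)\,Q_x(z,\dif z')=\bigl(\lambda(x,z')-v(z')^\top g(x)\bigr)\psi(\dif z').
\end{equation}
This is the standard condition for invariance of $\Pi^\eps\otimes\psi$ \cite{Vanetti,FBPR}. The four samplers of the Introduction satisfy it, with or without refreshment.

Our constructions are \emph{canonical}: $z=v$, $\psi=\mathcal N(0,I_N)$ and $\lambda=(v^\top g)_+$. Define the incoming and outgoing flux laws by $\mu_x^\pm(\dif v)\propto(\pm v^\top n(x))_+\,\psi(\dif v)$. Condition \eqref{eq:balance} becomes
\begin{equation}\label{eq:flux}
\mu_x^+Q_x=\mu_x^- .
\end{equation}
We also allow a canonical sampler to cycle through a finite list of kernels satisfying \eqref{eq:flux}. This adds to $z$ a counter, uniform under $\psi$, and preserves \eqref{eq:balance}.

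In statements about a canonical sampler, the process starts at the beginning of the list, from an arbitrary fixed state $(x_0,v_0)$ with $v_0^\top\nabla U(x_0)<0$.

\subsection{Coordinates for the bounce}\label{subsec:coord}

Let $F$ be the distribution function of the $\chi_{N+1}$ law. For a velocity $v$ at $x\ne x^*$, put
\[
\sigma=F(|v|),\qquad y=n^\perp v/|v|,\qquad q=1-|y|^{N-1}.
\]
In polar coordinates $v=s\omega$, the law $\mu_x^\pm$ is proportional to $s^Ne^{-s^2/2}\dif s\,(\pm\omega^\top n)_+\dif\omega$. Hence under $\mu_x^\pm$ the variable $\sigma$ is uniform on $(0,1)$, and $y$ is independent of it and uniform on the unit ball $\mathbb B_x$ of the tangent space. In particular $q$ is uniform. In the transient regime, by contrast, the incoming value of $q$ is of order $\eps/U(x)$ (Lemma~\ref{lem:flight}).

An outgoing velocity is specified by $(\sigma',y')$. We use two ways of choosing $y'$.
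\begin{itemize}
\item[(a)] A \emph{diffuse direction} has $y'$ uniform on $\mathbb B_x$.
\item[(b)] Let $d$ be a unit vector with $d^\top n<0$, and put $y^*=n^\perp d$. To \emph{aim along $d$ with tolerance} $u\in(0,1)$, draw a uniform point of $\mathbb B_x$, write it as $y^*+\rho(e-y^*)$ with $|e|=1$ and $\rho\in(0,1)$, and set
\[
y'=y^*+u^{1/(N-1)}(e-y^*).
\]
\end{itemize}
In (b), $\rho^{N-1}$ is uniform and independent of $e$. Aiming with a uniformly distributed tolerance therefore produces a diffuse direction, whatever $d$ is. We also use the distribution function of the product of two independent uniform variables,
\[
G(p)=p\bigl(1+\log(1/p)\bigr),\qquad 0<p\le1 .
\]

\subsection{The Forward Event-Chain Sampler}

The version of this sampler studied in \cite{ABKR} is the canonical sampler with $Q_x(v,\cdot)=\mu_x^-$. It is our benchmark. See Appendix~\ref{app:fec} for the proof of the following.

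\begin{proposition}\label{prop:fec}
The Forward Event-Chain Sampler reaches the typical set within $C\log(1/\eps)$ events. If its initial ray misses $x^*$, then $\P(n^\eps(R)\le c\log(1/\eps))\to0$ for every $R$.
\end{proposition}

\begin{remark}
At this scale the variants of the sampler differ greatly. Take $U=|x|^2/2$, and keep the tangential velocity at each event while redrawing the normal component from the Rayleigh law. Then $J=|x|^2|v|^2-(x^\top v)^2$ is conserved, $U\ge J/(2|v|^2)$, and each event adds to $|v|^2$ at most an independent variable of mean $2$. Hence $n^\eps(R)\ge(1-o_\P(1))J/(4R\eps)$.
\end{remark}

\section{Samplers that know the target}\label{sec:informed}

In this section $\lambda$ and $Q_x$ may depend on $U$ and $\eps$ in any way. Without exactness, one event would be enough to head straight for $x^*$. Let $D_k^\eps$ be the distance from $x^*$ to the part of the path that precedes event $k+1$. The next theorem is proved in Appendices~\ref{app:entropy} and~\ref{app:informed}.

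\begin{theorem}\label{thm:informed}
\begin{enumerate}
\item[(i)] Consider any exact sampler whose initial law is independent of $\eps$ and absolutely continuous with respect to $\dif x\,\psi(\dif z)$. For every $k\ge0$,
\[
\lim_{\delta\to0}\ \limsup_{\eps\to0}\ \P\bigl(D_k^\eps\le\delta\,\eps^{k/(N-1)}\bigr)=0 .
\]
\item[(ii)] For every $k\ge1$ there is an exact canonical sampler, not depending on the initial state, for which $D_k^\eps=O_\P(\eps^{k/(N-1)})$.
\end{enumerate}
\end{theorem}

By dominated convergence, (ii) also holds for any fixed law of the initial state with downhill velocity, including absolutely continuous ones. The set $L_{R\eps}$ lies between two balls with radii of order $\sqrt{R\eps}$, and $k\ge(N-1)/2$ is equivalent to $k\ge\lfloor N/2\rfloor$. This gives the optimal count.

\begin{corollary}\label{cor:informed}
Under the conditions of (i), $\P(n^\eps(R)<\lfloor N/2\rfloor)\to0$ for every $R$. There is an exact canonical sampler that reaches the typical set within $\lfloor N/2\rfloor$ events.
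\end{corollary}

\begin{remark}
The reason for (i) is that, inside $L_h$, one event and the following flight multiply the maximal occupation density in phase space by at most $1+h/\eps$. This is true however large $\lambda$ is and however much memory $z$ holds. Some assumption on the initial law is needed, since the initial velocity could otherwise point at $x^*$.
\end{remark}

\section{Samplers that learn the target along their path}\label{sec:local}

\subsection{A lower bound}

A \emph{local sampler} is a measurable rule that assigns a sampler to each pair $(U,\eps)$ in such a way that $\lambda(x,\cdot)$ and $Q_x$ depend on $U$ only through the germ of $\nabla U$ at $x$. The space $Z$, the map $v$ and the initial law do not depend on $U$. Such a sampler may use all available derivatives and may store its whole history in $z$. The following result is proved in Appendix~\ref{app:local}.

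\begin{theorem}\label{thm:local}
There is a random potential, satisfying Assumption~\ref{ass} with deterministic constants, and a constant $C_N$ such that for every local sampler, exact or not, and all $R>0$ and $i\ge0$,
\[
\limsup_{\eps\to0}\ \P\bigl(n^\eps(R)\le\log_2\log(1/\eps)-i\bigr)\le C_N2^{-i}.
\]
The probability is over both the potential and the sampler.
\end{theorem}

\subsection{A steered Forward Event-Chain Sampler}

We now attain this bound with a single kernel. Let $\alpha=1/(8N)$.

\begin{procedure}[Steered bounce]\label{proc:steer}
Given the incoming values $(\sigma,q)$, put $t=G(\sigma q)$.
\begin{enumerate}
\item[(i)] \textbf{Redraw.} With probability $t$, draw the new velocity from $\mu_x^-$.
\item[(ii)] \textbf{Steer.} Otherwise put $\tau=2t-t^2$, draw $\zeta$ uniformly on $(0,1)$, and set
\[
(\sigma',u)=\begin{cases}(\zeta\tau^{1-\alpha},\ \tau^\alpha)&\text{with probability }\alpha,\\ (\tau^{1-\alpha},\ \zeta\tau^\alpha)&\text{with probability }1-\alpha.\end{cases}
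\]
Aim along the direction of $-\nabla^2U(x)^{-1}\nabla U(x)$ with tolerance $u$.
\end{enumerate}
\end{procedure}

To check \eqref{eq:flux}, note that $t$ is uniform under $\mu_x^+$. Given that the event is steered, $t$ has density $2(1-t)$, so $\tau$ is uniform. Step (ii) constructs $\log(1/\sigma')/(1-\alpha)$ and $\log(1/u)/\alpha$ from their minimum $\log(1/\tau)$, the index at which it is attained, and an exponential overshoot. They are therefore independent exponential variables with rates $1-\alpha$ and $\alpha$. Thus $\sigma'$ and $u$ are independent and uniform, and the outgoing law is $\mu_x^-$ in both cases.

Let $(X_k,V_k)$ be the state just after event $k$. The following theorem is proved in Appendices~\ref{app:steer} and~\ref{app:mix}.

\begin{theorem}\label{thm:steer}
For the canonical sampler with steered bounces there are constants $C$ and $R$ such that, as $\eps\to0$:
\begin{enumerate}
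\item[(i)] $\P\bigl(n^\eps(R)\le\log_2\log(1/\eps)+C\bigr)\to1$;
\item[(ii)] uniformly in $k\ge C\log\log(1/\eps)$, the total variation distance between the law of $(X_k,V_k)$ and the stationary law $\pi^\eps\propto(-v^\top g(x))_+\,\Pi^\eps(\dif x)\psi(\dif v)$ of the event chain tends to zero.
\end{enumerate}
\end{theorem}

\begin{remark}
The kernel does not involve $\eps$, and at equilibrium half of its events are ordinary Forward Event-Chain events. The role of the speed is to provide a reserve. The incoming angle alone permits aiming to accuracy $(\eps/U)^{1/(N-1)}$, which deteriorates as the typical set approaches. Procedure~\ref{proc:steer} uses only a fraction $\alpha$ of $\log(1/t)$ for aiming and carries the rest forward in $\sigma'$. This is why the last stage takes a bounded number of events.
\end{remark}

\subsection{A conjugate gradient sampler}

The optimal order can also be reached with $O(N)$ arithmetic per bounce and no information other than $g(x)$.

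\begin{procedure}[Conjugate gradient sampler]\label{proc:cg}
Repeat a cycle of $2N+2$ cooling events followed by $N$ kicks.
\begin{enumerate}
\item[(i)] \textbf{Cooling.} Set $\sigma'=G(\sigma q)$ and draw a diffuse direction.
\item[(ii)] \textbf{Kick.} Write $v=w+\xi n$ with $w\perp n$, and set $v'=w-\xi'n$, where $\xi'\ge0$ solves
\[
1-e^{-\xi'^2/2}=1-e^{-\xi^2/2}+\frac1{2|g(x)|^2}\pmod 1 .
\]
\end{enumerate}
\end{procedure}

Cooling satisfies \eqref{eq:flux} by Subsection~\ref{subsec:coord}. So does the kick, because under $\mu_x^+$ the variable $1-e^{-\xi^2/2}$ is uniform and independent of $w$.

Without the term $1/(2|g|^2)$, the kick is the Bouncy Particle reflection. Suppose that $\xi$ and $|g|^{-1}$ are at most $1/2$. Then $\xi'^2=-2\log(1-a/2)\in[a,a+a^2]$ for some $a\in[|g|^{-2},\xi^2+|g|^{-2}]$, and hence
\begin{equation}\label{eq:kick}
v'=v-\frac{g}{|g|^2}+O\bigl(\xi+|g|^{-3}\bigr).
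\end{equation}
The Fletcher--Reeves method \cite{FR} uses the search directions $d_i=-g_i+(|g_i|^2/|g_{i-1}|^2)\,d_{i-1}$. In terms of $v_i=d_i/|g_i|^2$ this reads $v_i=v_{i-1}-g_i/|g_i|^2$, which is \eqref{eq:kick} without its error term. The flights perform the line searches, and cooling performs the restart $v\approx0$. See Appendix~\ref{app:cg} for the proof of the next theorem.

\begin{theorem}\label{thm:cg}
The conjugate gradient sampler reaches the typical set within $C\log\log(1/\eps)$ events. If $U$ is quadratic, it does so within $3N+2$ events.
\end{theorem}

\begin{remark}
Low speeds make the flights long in process time, but they do not affect where the next event occurs. Since the invariant law is a product, expectations under $\Pi^\eps$ can be written as stationary averages with respect to arc length, and these give slow flights no extra weight.
\end{remark}

\section{Discussion}\label{sec:disc}

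In practice one can run an optimiser before starting a sampler. Our results compare that strategy with what an exact, time-homogeneous sampler can do unaided. When the target must be learnt, the sampler loses only a bounded number of events against any method that moves along lines. When the target is known, it needs $\lfloor N/2\rfloor$ events where an unconstrained method needs one. The polynomial and logarithmic costs of existing samplers are thus due to their particular kernels.

The results have three limitations. First, as in \cite{ABKR}, we count events and do not charge for the one-dimensional problem of simulating each event time. Second, $N$ is fixed, and the gain in accuracy per event, $\eps^{1/(N-1)}$, is substantial only if $\log(1/\eps)$ is large compared with $N$. Theorem~\ref{thm:informed} shows that this exponent cannot be improved. Third, the lower bounds concern straight flights, and Theorem~\ref{thm:informed} also requires a product invariant law. We leave open the best constant in front of $\log\log(1/\eps)$ for kernels that see only the gradient.

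\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:informed}(i)}\label{app:entropy}

Fix $\beta>0$. After discarding initial states of total probability at most $\beta$, we may assume that the initial sub-probability density $f_0$ is bounded and is supported in $\{U\le h-1,\ |v|\ge a\}$ for some $h>1$ and $a>0$.

The integrated rate over a flight is at most a standard exponential variable, and $\lambda\ge(v^\top g)_+$. Thus during the first $k+1$ flights $U$ rises by at most $\eps$ times a sum of $k+1$ such variables. The probability of leaving $L_h$ during these flights is $o(1)$, and we kill the process when it leaves.

Suppose that the state just after event $j$ has sub-probability density $f_j$ with respect to $\dif x\,\psi(\dif z)$. Define
\begin{equation}\label{eq:occupation}
p_j(x,z)=\int_0^\infty f_j(x-tv,z)\exp\Bigl(-\int_0^t\lambda(x-sv,z)\,\dif s\Bigr)\dif t .
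\end{equation}
We claim that the $f_j$ exist and can be chosen so that, everywhere,
\begin{equation}\label{eq:density}
p_j\le M_j:=M_0(1+h/\eps)^j,\qquad M_0=\|f_0\|_\infty\operatorname{diam}(L_h)/a .
\end{equation}
This is clear for $j=0$. Assume it for $j$. The state just before event $j+1$ has density at most $\lambda p_j\mathbf 1_{L_h}\le M_j\lambda\mathbf 1_{L_h}$. By \eqref{eq:balance}, the state just after that event has a density satisfying
\[
f_{j+1}\le M_j(\lambda-v^\top g)\mathbf 1_{L_h}\le M_j\lambda+M_j(-v^\top g)_+\mathbf 1_{L_h}.
\]
Insert this into \eqref{eq:occupation}. The first term contributes at most $M_j$, since its integrand is an exact derivative. The second contributes at most $M_j/\eps$ times the total decrease of $U$ along a line inside $L_h$. By convexity this decrease is at most $h$, which proves \eqref{eq:density}.

Let $B$ be the closed ball of radius $r$ about $x^*$, with outer normal $\nu$. Parametrise the starting point of a flight that enters $B$ by its entry point $x\in\partial B$ and its travel time. The probability that the flight after event $j$ starts outside $B$ and enters it equals
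\[
\int_Z\psi(\dif z)\int_{\partial B}p_j(x,z)\,(-v^\top\nu(x))_+\,\dif A(x)\le CM_jr^{N-1}\int_Z|v|\,\dif\psi .
\]
Summing over $j\le k$ gives
\[
\P(D_k^\eps\le r)\le\beta+o(1)+\P(|X_0-x^*|\le r)+C_{\beta,k}\,\eps^{-k}r^{N-1}.
\]
Take $r=\delta\eps^{k/(N-1)}$, and let $\eps$, $\delta$ and $\beta$ tend to zero in this order. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Let $\chi$ be smooth, compactly supported in the open unit ball, and equal to one on the ball of radius $1/2$. For a small constant $a\le1/4$ put
\[
a_j=a2^{-j},\qquad r_0=1,\qquad r_{j+1}=a_j^2r_j^2 .
\]
Let $b_0,b_1,\dots$ be independent, with $b_j$ uniform on the ball of radius $a_jr_j^2$ about the origin. Define $c_0=0$, $c_{j+1}=c_j+b_j$, $U_0(x)=|x|^2/2$ and
\[
U_{j+1}(x)=U_j(x)-\chi\Bigl(\frac{x-c_j}{r_j}\Bigr)\,b_j^\top(x-c_j).
\]
Let $B_j$ be the closed ball with centre $c_j$ and radius $r_j$. Then $B_{j+1}\subset\{|x-c_j|\le r_j/2\}$, and by induction $U_j(x)-|x-c_j|^2/2$ is constant on $B_j$.

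The derivatives of $U_{j+1}-U_j$ of order $m\le3$ are bounded by $Ca_jr_j^{3-m}\le Ca_j$. For $a$ small, $U_j$ therefore converges to a potential satisfying Assumption~\ref{ass} with $\underline\kappa=1/2$ and $\overline\kappa=3/2$. Up to an additive constant, this is our $U$. Its minimiser is $x^*=\lim c_j$. Moreover,
\[
2^{-j}\log(1/r_j)=\sum_{l<j}2^{-l}\log(1/a_l)\le C_0 .
\]
For $J=\lfloor\log_2(\Lambda/(4C_0))\rfloor$ we thus have $r_J\ge\eps^{1/4}$. Since $|x^*-c_J|\le r_J/2$, it follows that $L_{R\eps}\subset B_J$ for small $\eps$.

Let $T_j$ be the first time the path is in $B_j$. We have $\nabla U=\nabla U_j$ outside a compact subset of the interior of $B_j$. By locality, the process stopped at $T_j$ is the sampler for $U_j$ stopped at $T_j$. Together with $c_j$, it is therefore independent of $b_j$.

On $\{T_j<\infty\}$, consider the line along which the process travels at time $T_j$. This line meets $B_{j+1}$ only if $c_j+b_j$ lies within distance $r_{j+1}$ of it. The probability of this is at most
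\[
C\bigl(r_{j+1}/(a_jr_j^2)\bigr)^{N-1}\le Ca_j .
\]
If the line misses $B_{j+1}$, the path cannot reach $B_{j+1}$ without an event in $(T_j,T_{j+1})$. A union bound over $j\ge i$ gives $\P(n^\eps(R)<J-i)\le C2^{-i}$. Since $J\ge\log_2\Lambda-C$, the theorem follows. \qed

\section{Analysis of the event chains}\label{app:upper}

Every flight of a canonical sampler starts downhill. Let $X_k$ be the position of event $k$, and let $Y_k$ be the minimiser of $U$ on the line of the flight that ends there. The rate vanishes before $Y_k$, so
\begin{equation}\label{eq:overshoot}
U(X_k)=U(Y_k)+\eps\eta_k\le U(X_{k-1})+\eps\eta_k,
\end{equation}
where $\eta_k$ is a standard exponential variable independent of the past. We write $r_k=|X_k-x^*|$ and $E_k=U(X_k)/\eps$, and we denote by $\sigma_k,q_k$ the incoming coordinates at event $k$. We often use $U(x)\asymp|x-x^*|^2\asymp|\nabla U(x)|^2$, and we always take $\eps$ small enough.

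\begin{lemma}\label{lem:flight}
Let $\omega$ be the unit direction of the flight from $X_k$ to $X_{k+1}$. The following hold with constants that do not depend on the state.
\begin{enumerate}
\item[(i)] $|X_{k+1}-Y_{k+1}|\le C\sqrt{\eps\eta_{k+1}}$ and $U(Y_{k+1})\le\bigl(1-(\omega^\top n(X_k))^2/\kappa\bigr)U(X_k)$.
\item[(ii)] $q_{k+1}\asymp(\omega^\top n(X_{k+1}))^2\asymp\eta_{k+1}/E_{k+1}$.
\item[(iii)] If $\omega$ is diffuse then, conditionally on the past,
\[
\E[E_{k+1}]\le(1-c)E_k+1,\qquad\P\bigl(U(Y_{k+1})\le u\,U(X_k)\bigr)\le(4\kappa u)^{(N-1)/2}.
\]
\item[(iv)] Let $d$ be the unit direction of $x^*-X_k$ or of the Newton step at $X_k$. Then $-d^\top n(X_k)\ge1/\kappa$. If $\omega$ is aimed along $d$ with tolerance $u$, then $|\omega-d|\le6\kappa u^{1/(N-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi(s)=U(Y_{k+1}+s\omega)-U(Y_{k+1})$. Assumption~\ref{ass} gives
\[
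\varphi(s)\ge\underline\kappa s^2/2,\qquad 2\underline\kappa\varphi\le\varphi'^2\le2\overline\kappa\varphi,\qquad 2\underline\kappa U\le|\nabla U|^2\le2\overline\kappa U .
\]
Evaluating these at the two ends of the flight proves (i) and the second relation in (ii). The first relation holds because $1-(1-a)^{(N-1)/2}\asymp a$ on $[0,1]$.

For a diffuse direction, $\E[(\omega^\top n)^2]=2/(N+1)$, so (i) gives the first part of (iii). If $U(Y_{k+1})\le uU(X_k)$, then $|Y_{k+1}-x^*|\le\sqrt{\kappa u}\,r_k$. So $\omega$ is within $2\sqrt{\kappa u}$ of the direction of $x^*-X_k$, and $y'$ lies in a given ball of that radius. This proves (iii).

The first claim in (iv) follows from the Hessian bounds. The tangential parts of $\omega$ and $d$ differ by $|y'-y^*|\le2u^{1/(N-1)}$. Their normal parts differ by
\[
\Bigl|\sqrt{1-|y'|^2}-\sqrt{1-|y^*|^2}\Bigr|\le2\kappa|y'-y^*| . \qedhere
\]
\end{proof}

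If the initial ray passes through $x^*$, the upper bounds on $n^\eps(R)$ and $D_k^\eps$ are trivial. When proving them we assume that it does not, so that $U(Y_1)$ is a positive constant. If the first $k-1$ events choose diffuse directions, Lemma~\ref{lem:flight}(ii) and (iii) then give, for fixed $k$,
\begin{equation}\label{eq:tight}
1/U(X_j)=O_\P(1),\qquad q_j=O_\P(\eps)\qquad(1\le j\le k).
\end{equation}

\subsection{Proof of Proposition \ref{prop:fec}}\label{app:fec}

All outgoing directions are diffuse. By Lemma~\ref{lem:flight}(iii), $\E[E_k]\le C(1-c)^k/\eps+C$, and Markov's inequality gives the upper bound.

The non-negative variables $\log(U(X_j)/U(Y_{j+1}))$ are conditionally dominated by $\log(4\kappa)$ plus an exponential variable of mean $2/(N-1)$. Since $U(X_j)\ge U(Y_j)$, the sum of the first $k$ of them bounds $\max_{j\le k+1}\log(U(Y_1)/U(Y_j))$. Entering $L_{R\eps}$ requires this maximum to reach $\Lambda-O(1)$. The law of large numbers gives the lower bound. \qed

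\subsection{Proof of Theorem \ref{thm:informed}(ii)}\label{app:informed}

We use a list of $k$ kernels. The $j$-th kernel computes
\[
a=\max\{\sigma/\eps^{j-1},\ q/\eps\},\qquad t=\min\{1,a\eps^{j-1}\}\min\{1,a\eps\}\le a^2\eps^j .
\]
Under $\mu_x^+$, the variable $t$ is the distribution function of $a$ evaluated at $a$, so it is uniform. If $j<k$, set $\sigma'=t$ and draw a diffuse direction. If $j=k$, draw $\sigma'$ uniformly and aim along $x^*-x$ with tolerance $t$. Each kernel satisfies \eqref{eq:flux}.

We have $\sigma_1\le1$, and $q_j=O_\P(\eps)$ by \eqref{eq:tight}. By induction, the value of $t$ at event $j$ is $O_\P(\eps^j)$. By Lemma~\ref{lem:flight}(iv), the line followed after event $k$ passes within $r_k\,O_\P(\eps^{k/(N-1)})$ of $x^*$. Since $Y_{k+1}$ minimises $U$ on this line and $r_k=O_\P(1)$, we obtain
\[
D_k^\eps\le|Y_{k+1}-x^*|=O_\P(\eps^{k/(N-1)}). \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:steer}(i)}\label{app:steer}

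Put $b=\alpha/(N-1)$ and $t_k=G(\sigma_kq_k)$. The Newton step from $X_k$ has length at most $Cr_k$ and ends within $Cr_k^2$ of $x^*$. If event $k$ is steered, Lemma~\ref{lem:flight}(iv) therefore gives
\begin{equation}\label{eq:newton}
|Y_{k+1}-x^*|\le C\bigl(r_k^2+r_kt_k^b\bigr),\qquad\sigma_{k+1}\le(2t_k)^{1-\alpha}.
\end{equation}
By parts (i) and (iv) of the lemma, there is a constant $t_*\in(0,1/5)$ such that
\begin{equation}\label{eq:contract}
U(Y_{k+1})\le(1-c)\,U(X_k)\qquad\text{if event $k$ is steered and }t_k\le t_* .
\end{equation}
With probability tending to one, the following holds for every $k\le\Lambda$: we have $\eta_k\le\Lambda$, and event $k$ is steered if $t_k\le\Lambda^{-2}$. We argue on this event. On it, $q_k\le C\Lambda/E_k$.

\medskip\noindent\emph{Step 1: quadratic convergence.} Let $k_1$ be the first index $k\ge1$ with $E_k<\eps^{-1/2}$, and note that $k_1\ge2$. For $1\le k<k_1$ we have $t_k\le G(q_k)\le\eps^{1/3}$ and $r_k\ge c\eps^{1/4}$. By \eqref{eq:newton}, \eqref{eq:contract} and Lemma~\ref{lem:flight}(i), for some $C_1\ge1$,
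\[
E_{k+1}\le(1-c/2)E_k,\qquad r_{k+1}\le C_1r_k\max\{r_k,\eps^{b/3}\}.
\]
The first inequality gives $C_1r_k\le e^{-1}$ after a bounded number of events. From then on $C_1r_{k+1}\le(C_1r_k)^2$ for as long as $r_k\ge\eps^{b/3}$, which lasts at most $\lceil\log_2\Lambda\rceil$ events. Each later event multiplies $r_k$ by at most $C_1\eps^{b/3}$. Hence $k_1\le\log_2\Lambda+C$.

\medskip\noindent\emph{Step 2: the last stage.} Let $K=\lceil2/b\rceil+1$. We have $t_{k_1-1}\le\eps^{1/3}$. After a steered event with $t_k$ small,
\[
t_{k+1}\le G\bigl((2t_k)^{1-\alpha}\bigr)\le t_k^{1/2}.
\]
So for $k_1\le k\le k_1+K$ we have $t_k\le\eps^c$, and all these events are steered. If also $E_k\le\eps^{-1/2}$, then $r_k^4\le C\eps$, and \eqref{eq:newton} gives, for some $C_2\ge1$,
\[
U(Y_{k+1})/\eps\le C_2\bigl(1+E_kt_k^{2b}\bigr).
\]

Set $R=2C_2$, and suppose for a contradiction that $n^\eps(R)>k_1+K$. Then $E_k>2$ for $k\le k_1+K+1$. By induction on $k\in[k_1,k_1+K]$, we have $E_k\le\eps^{-1/2}$ and
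\begin{equation}\label{eq:energy}
E_kt_k^{2b}>1,\qquad E_{k+1}\le(2C_2+\Lambda)E_kt_k^{2b}\le E_kt_k^b .
\end{equation}
Using $G(p)\le Cp^{1-\alpha/2}$ and $t_k\le\eps^c$, we also have
\begin{equation}\label{eq:reserve}
t_{k+1}\le C\bigl(\Lambda t_k^{1-\alpha}/E_{k+1}\bigr)^{1-\alpha/2}\le t_k^{1-2\alpha}E_{k+1}^{-1/2}.
\end{equation}
Let $h_k=\log(1/t_k)/\log E_k>0$. By \eqref{eq:energy}, $h_k<1/(2b)$ and $\log E_{k+1}\le(1-bh_k)\log E_k$. Combining this with \eqref{eq:reserve},
\[
h_{k+1}\ge\frac12+\frac{(1-2\alpha)h_k}{1-bh_k}\ge h_k+\frac12-2\alpha h_k+\frac b2h_k^2\ge h_k+\frac12-\frac{2\alpha^2}b\ge h_k+\frac14 .
\]
The last step uses $2\alpha^2/b=2\alpha(N-1)\le1/4$. Thus $h_{k_1+K}\ge K/4>1/(2b)$, a contradiction. Hence $n^\eps(R)\le k_1+K\le\log_2\Lambda+C$. \qed

\subsection{Proof of Theorem \ref{thm:steer}(ii)}\label{app:mix}

Let $P$ be the kernel of the event chain. The law $\pi^\eps$ is invariant for $P$. Indeed, taking $f_j=(-v^\top g)_+e^{-U/\eps}$ in \eqref{eq:occupation} gives $p_j=e^{-U/\eps}$, and \eqref{eq:balance} then returns the same density after the next event.

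We use Harris' theorem in the following form \cite{HM,HMS}. Let $\tilde P$ be a Markov kernel and $W\ge0$ a function with $\tilde PW\le\varrho W+C$, where $\varrho<1$. Suppose that for every $M$ there is $c_M>0$ such that $\|\tilde P(z,\cdot)-\tilde P(z',\cdot)\|_{\rm TV}\le1-c_M$ whenever $W(z),W(z')\le M$. Then the invariant law $\pi$ is unique and
\[
\|\tilde P^k(z,\cdot)-\pi\|_{\rm TV}\le C'(1+W(z))\,e^{-c'k},
\]
where $c',C'>0$ depend only on $\varrho$, $C$ and $(c_M)$. We verify the hypotheses for $\tilde P=P^2$, uniformly in small $\eps$.

\medskip\noindent\emph{Drift.} For a downhill state let $m=\min_sU(x+sv)/\eps$ and $A=\log(1/F(|v|))$. Primes denote the values after one step, and $\eta$ is the exponential variable of the flight. We always have $m'\le m+\eta$, and $q\asymp\eta/(m+\eta)$. If $m$ exceeds a large constant, then with probability at least $1/2$ we have $\eta\le1$, $t\le t_*$ and a steered event. By \eqref{eq:contract},
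\[
\E[m']\le(1-c_1)m+C
\]
for some $c_1>0$. In each case of Procedure~\ref{proc:steer}, $\sigma'\ge\zeta(\sigma q)^{1-\alpha}$ with $\zeta$ uniform. Hence
\begin{equation}\label{eq:A}
\E[A']\le(1-\alpha)A+\log(1+m)+C .
\end{equation}
So $W=m+c_1A/2$ satisfies the drift condition for $P$, and therefore for $P^2$.

\medskip\noindent\emph{Overlap.} Use the coordinate $(x-x^*)/\sqrt\eps$, and let $\tilde U$ denote $U/\eps$ in this coordinate. On bounded sets $\nabla\tilde U(x)=Hx+O(\sqrt\eps)$, where $H=\nabla^2U(x^*)$. Constants may now depend on $M$.

From a state with $W\le M$, with probability at least $c$ we have $\eta\in[1,2]$ and the next event is a redraw, because $t\ge\sigma q\ge c$. That event occurs at a point $a$ with $c\le|a|\le C$. For a point $x$, put $\omega=(x-a)/|x-a|$. The position of the following event has density at least
\[
c\,(-\omega^\top n(a))_+\,|x-a|^{1-N}\,\bigl(\omega^\top\nabla\tilde U(x)\bigr)_+\,e^{-\tilde U(x)} .
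\]
Given two such points $a_1,a_2$, choose a unit vector $e$ with $e^\top Ha_1\le0$ and $e^\top Ha_2\le0$. This is possible because $N\ge2$. Then
\[
(e-a_i)^\top Ha_i\le-c,\qquad(e-a_i)^\top He\ge c\qquad(i=1,2).
\]
So on a ball of fixed radius about $e$, both densities and both incoming values of $q$ are at least $c$. The incoming value of $\sigma$ is uniform and independent of the position, so this second event is also a redraw with probability at least $c$. The two-step laws from any two states with $W\le M$ therefore overlap by at least some $c_M>0$.

\medskip\noindent\emph{Conclusion.} Let $k_2=\lceil\log_2\Lambda+C\rceil$, with $C$ from part (i). By part (i) and \eqref{eq:overshoot}, $m\le\Lambda$ at step $k_2$ with probability tending to one. Up to that step $\E[m]\le U(x_0)/\eps+k_2$, so \eqref{eq:A} and Jensen's inequality give $\E[A]\le C\Lambda$ at step $k_2$. Thus $W(X_{k_2},V_{k_2})\le\Lambda^2$ with probability tending to one. By Harris' theorem, the distance to $\pi^\eps$ at step $k\ge k_2$ is at most $o(1)+C\Lambda^2e^{-c(k-k_2)}$. \qed

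\subsection{Proof of Theorem \ref{thm:cg}}\label{app:cg}

Take $x^*=0$. We first analyse one block of kicks.

\begin{lemma}\label{lem:cg}
Label the kicks of a cycle as events $1,\dots,N$. Let $s$ be the incoming speed at event $1$, and put
\[
\delta=r_1^2+\frac{r_1^2s}{\eps}+\sqrt{\eps(1+\eta_1+\dots+\eta_{N+1})}.
\]
Then $r_{N+1}\le C\delta$. If $U$ is quadratic, this remains true with the first term of $\delta$ omitted.
\end{lemma}

\begin{proof}
Let $H=\nabla^2U(0)$. Define $\bar x_1=X_1$, $\bar p_0=0$ and, while $\bar x_i\ne0$,
\[
\bar p_i=\bar p_{i-1}-\frac{H\bar x_i}{|H\bar x_i|^2},\qquad\bar x_{i+1}=\text{the minimiser of $x^\top Hx$ on }\bar x_i+\R\bar p_i .
\]
This is the linear conjugate gradient method, so $\bar x_i=0$ for some $i\le N+1$ \cite{HS}. Since $\bar x_i^\top H\bar x_i$ decreases, $|\bar x_i|\le C|\bar x_l|$ for $l\le i$. It follows that $|\bar p_{i-1}|$ and $|\bar p_i|$ are at most $C/|\bar x_i|$. Also $\bar p_i^\top H\bar x_i=-1$, so $|\bar p_i|\ge c/|\bar x_i|$.

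Let $\eps p_i$ be the velocity after event $i$, so that $|p_0|=s/\eps$. Consider the statement
\begin{equation}\label{eq:induction}
|X_i-\bar x_i|+|\bar x_i|^2\,|p_{i-1}-\bar p_{i-1}|\le C_i\delta ,
\end{equation}
with constants $C_i\ge1$. It holds for $i=1$. Assume it for some $i$, and put $\rho=|\bar x_i|$.

If $\rho\le2C_i\delta$, then $r_i\le3C_i\delta$, and \eqref{eq:overshoot} gives $r_{N+1}\le C\delta$, as required. Otherwise $i\le N$, and we prove \eqref{eq:induction} for $i+1$. This suffices, since the first alternative must occur for some $i\le N+1$.

In the second alternative $r_i\asymp\rho\ge\delta\ge\sqrt\eps$ and $|p_{i-1}|\le C/\rho$. The incoming speed and $|g(X_i)|^{-1}$ are at most $C\eps/\rho\le C\sqrt\eps$, so \eqref{eq:kick} applies. By Lemma~\ref{lem:flight}(ii), $\xi\le C\eps\delta/\rho^2$. Moreover $|g(X_i)|^{-3}\le C\eps^3/\rho^3\le C\eps\delta/\rho^2$. Therefore
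\[
p_i=p_{i-1}-\frac{\nabla U(X_i)}{|\nabla U(X_i)|^2}+O(\delta/\rho^2).
\]
For $|x|\le Cr_1$ we have $|\nabla U(x)-Hx|\le Cr_1^2\le C\delta$. This is the only use of the first term of $\delta$. It follows that $|\nabla U(X_i)-H\bar x_i|\le C\delta$, and so
\[
|p_i-\bar p_i|\le C\delta/\rho^2 .
\]
In particular, the unit directions $\omega$ and $\bar\omega$ of $p_i$ and $\bar p_i$ differ by at most $C\delta/\rho$.

Write $\bar x_{i+1}=\bar x_i+l\bar\omega$, where $|l|\le C\rho$. The point $x=X_i+l\omega$ is within $C\delta$ of $\bar x_{i+1}$. Since $\bar\omega^\top H\bar x_{i+1}=0$, we get $|\omega^\top\nabla U(x)|\le C\delta$. Strong convexity gives $|Y_{i+1}-x|\le C\delta$, and Lemma~\ref{lem:flight}(i) gives $|X_{i+1}-Y_{i+1}|\le C\delta$. As $|\bar x_{i+1}|\le C\rho$, this proves \eqref{eq:induction} for $i+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cg}]
Let $\rho_j$ be the distance to $x^*$ and $s_j$ the incoming speed at the first kick of cycle $j$. Let $k_1$ be the first index with $E_{k_1}<\Lambda^3$. By \eqref{eq:tight}, the following hold with probability tending to one: $\rho_1\ge1/\Lambda$, the first kick precedes event $k_1$, and $\eta_k\le\Lambda$ for all $k\le\Lambda$. We work on this event. For $k<k_1$ and $k\le l\le\Lambda$, inequality \eqref{eq:overshoot} gives
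\begin{equation}\label{eq:monotone}
E_l\le E_k+\Lambda^2\le2E_k .
\end{equation}

\medskip\noindent\emph{Step 1: cooling restarts the method.} We claim that
\begin{equation}\label{eq:restart}
s_j\le\eps^{3/2}/\rho_j^2
\end{equation}
for every cycle whose first kick has index less than $\min\{k_1,\Lambda\}$.

By \eqref{eq:monotone} and Lemma~\ref{lem:flight}(ii), each cooling event of cycle $j$ has $q\le\bar q:=C\eps\Lambda/\rho_j^2$. Suppose that the speed at the start of the cycle is at most $\bar s$, where $\eps^2\le\bar s\le C$. Then initially $\sigma\le C\bar s^{N+1}$. If $p\le\bar p$ and $\bar p$ is bounded below by a fixed power of $\eps$, then $G(p)\le C\Lambda\bar p$. Each cooling event therefore multiplies our upper bound on $\sigma$ by $C\Lambda\bar q=o(1)$. There are $2(N+1)$ such events, and $F(s)\asymp s^{N+1}$ for $s\le1$. Hence
\[
s_j\le C\bar s\,\bigl(\eps\Lambda^2/\rho_j^2\bigr)^2 .
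\]
For $j=1$, take $\bar s=|v_0|$. Then \eqref{eq:restart} follows from $\rho_1\ge1/\Lambda$.

For $j>1$, assume \eqref{eq:restart} for $j-1$, so that $s_{j-1}\le C\eps/\rho_j$. At each kick of cycle $j-1$ we have $|g|^{-1}\le C\eps/\rho_j$ by \eqref{eq:monotone}, and $|v'|\le C(|v|+|g|^{-1})$ by \eqref{eq:kick}. So we may take $\bar s=C\eps/\rho_j$. Since $\rho_j^2\ge c\eps\Lambda^3$,
\[
s_j\le\frac{\eps^{3/2}}{\rho_j^2}\,C\Lambda^4\Bigl(\frac{\eps}{\rho_j^2}\Bigr)^{3/2}\le\frac{\eps^{3/2}}{\rho_j^2}\,C\Lambda^{-1/2},
\]
which proves \eqref{eq:restart}.

\medskip\noindent\emph{Step 2: quadratic potentials.} By \eqref{eq:restart}, Lemma~\ref{lem:cg} applies to the first cycle with $\delta=O_\P(\sqrt\eps)$. The flight after event $3N+2$ therefore reaches a level $U=O_\P(\eps)$.

\medskip\noindent\emph{Step 3: general potentials.} Consider cycles before event $k_1$. At the first kick, \eqref{eq:restart} gives $|v||g|\le C\sqrt\eps/\rho_j=o(1)$. By \eqref{eq:kick}, the outgoing direction is then $-n+o(1)$. By Lemma~\ref{lem:flight}(i) and \eqref{eq:overshoot}, the value of $U$ at the first kick falls by a fixed factor from each cycle to the next.

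In addition, Lemma~\ref{lem:cg} and \eqref{eq:overshoot} give $\rho_{j+1}\le C(\rho_j^2+\sqrt{\eps\Lambda})$. Before event $k_1$ we have $\rho_{j+1}\ge c\sqrt{\eps\Lambda^3}$, so $\rho_{j+1}\le C\rho_j^2$. As in Step 1 of Appendix~\ref{app:steer}, these two estimates yield
\[
k_1\le(3N+2)(\log_2\Lambda+C).
\]

Finally, $k_1$ is a stopping time. Apply Lemma~\ref{lem:flight}(iii) at the subsequent cooling events and \eqref{eq:overshoot} at the kicks. Conditionally on the past at $k_1$,
\[
\E[E_{k_1+l}]\le Ce^{-cl}\Lambda^3+C .
\]
The right-hand side is bounded for $l=\lceil3c^{-1}\log\Lambda\rceil$. Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABKR} S.~Agrawal, J.~Bierkens, K.~Kamatani and G.~O.~Roberts. Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062, 2025.
\bibitem{ASS} Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
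\bibitem{Survey} J.~Bierkens. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449, 2026.
\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~O.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J.~Vollmer and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{Chevallier} A.~Chevallier. Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt d$ algorithm for Gaussian-tailed targets. arXiv:2606.19909, 2026.
\bibitem{CRR} O.~F.~Christensen, G.~O.~Roberts and J.~S.~Rosenthal. Scaling limits for the transient phase of local Metropolis--Hastings algorithms. \emph{J. R. Stat. Soc. B} 67, 2005.
\bibitem{Cohen} A.~I.~Cohen. Rate of convergence of several conjugate gradient algorithms. \emph{SIAM J. Numer. Anal.} 9, 1972.
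\bibitem{FBPR} P.~Fearnhead, J.~Bierkens, M.~Pollock and G.~O.~Roberts. Piecewise deterministic Markov processes for continuous-time Monte Carlo. \emph{Statist. Sci.} 33, 2018.
\bibitem{FR} R.~Fletcher and C.~M.~Reeves. Function minimization by conjugate gradients. \emph{Comput. J.} 7, 1964.
\bibitem{Fort} G.~Fort, S.~Meyn, E.~Moulines and P.~Priouret. The ODE method for stability of skip-free Markov chains with applications to MCMC. \emph{Ann. Appl. Probab.} 18, 2008.
\bibitem{HM} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HMS} M.~Hairer, J.~C.~Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{HS} M.~R.~Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
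\bibitem{Landauer} R.~Landauer. Irreversibility and heat generation in the computing process. \emph{IBM J. Res. Develop.} 5, 1961.
\bibitem{LLW} J.~S.~Liu, F.~Liang and W.~H.~Wong. The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.} 95, 2000.
\bibitem{LL1} J.~Lu and Y.~Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413, 2026.
\bibitem{LL2} J.~Lu and Y.~Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.
\bibitem{MDS} M.~Michel, A.~Durmus and S.~S\'en\'ecal. Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. \emph{J. Comput. Graph. Statist.} 29, 2020.
\bibitem{ME} I.~Murray and L.~T.~Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.
\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
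\bibitem{PF} A.~Parker and C.~Fox. Sampling Gaussian distributions in Krylov spaces with conjugate gradients. \emph{SIAM J. Sci. Comput.} 34, 2012.
\bibitem{SK} H.~Shiba and K.~Kamatani. Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087, 2026.
\bibitem{ST} H.~Suwa and S.~Todo. Markov chain Monte Carlo method without detailed balance. \emph{Phys. Rev. Lett.} 105, 2010.
\bibitem{Vanetti} P.~Vanetti, A.~Bouchard-C\^ot\'e, G.~Deligiannidis and A.~Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296, 2017.
\bibitem{WR} C.~Wu and C.~P.~Robert. Coordinate sampler: a non-reversible Gibbs-like MCMC sampler. \emph{Stat. Comput.} 30, 2020.
\end{thebibliography}

\end{document}
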